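\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sF}{\mathcal{F}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\LinRegret}{LinRegret}
\DeclareMathOperator{\MisCov}{MisCov}
\DeclareMathOperator{\KL}{KL}

\title{Sharp and Instance-Adaptive Online Conformal Coverage\\ via Unspent Regret}
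\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction (OCP) asks for intervals whose long-run miss frequency is $\alpha$ on any data stream.
Liu, Dobriban and Orabona showed that a bound on the linearized pinball regret implies a bound on the coverage error, and obtained the rate $\sqrt{\ln T/T}$ with the parameter-free algorithm UP-OCP.
We strengthen their reduction using a quantity that it discards, the \emph{gap} between linearized and ordinary regret.
The gap is observable and never decreases, so it can be spent on coverage while the regret bound grows only by an additive constant.
Applied to UP-OCP, this gives one deterministic algorithm with three coverage guarantees.
On every sequence of scores of size $\sO(t^q)$, its error is at most $(1+o(1))\sqrt{(2q+1)\alpha(1-\alpha)\ln T/T}$. The previous constant was $2q+3$, and we prove that $2q+1$ is optimal among all algorithms, randomized or not, with bounded regret at the origin.
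On bounded i.i.d.\ scores with a regular density, the error is $T^{-3/4}$ up to logarithms, and this exponent is optimal for the regret attained.
When the best fixed radius can be beaten by a constant factor, as under trends or predictable dependence, the error is $\sO(1/T)$ for bounded scores and $\sO(\ln T/T)$ for growing ones.
The algorithm is not told which case holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction is more useful when it comes with a set that is likely to contain the outcome.
Conformal prediction builds such sets around any model, and guarantees their coverage when the data are exchangeable \citep{vovk2005}.
Online Conformal Prediction (OCP) drops this assumption and asks for coverage on average over time \citep{gibbs2021}.

In round $t$, a model provides a point prediction $\hat Y_t$. The learner chooses a radius $b_t\in\R$ and outputs $[\hat Y_t-b_t,\hat Y_t+b_t]$, which is empty if $b_t<0$.
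It then sees the response $Y_t$, and with it the score $S_t=|Y_t-\hat Y_t|$.
For a target level $\alpha\in(0,1)$, the coverage error after $T$ rounds is
\begin{equation}\label{eq:miscov}
\MisCov_T:=\left|\frac1T\sum_{t=1}^T\bone\{S_t>b_t\}-\alpha\right|.
\end{equation}
Alternating between empty and enormous sets makes this error small. To exclude such rules, one also requires small regret for the pinball loss.
In this paper we hold the regret guarantee fixed, on all sequences, and ask how small \eqref{eq:miscov} can be made.

\medskip\noindent\textbf{Related Work.}
For bounded scores, Online Subgradient Descent (OSD) with a constant stepsize has coverage error $\sO(1/T)$ \citep{gibbs2021,angelopoulos2023}, but its regret can be linear.
Stepsizes that give $\sqrt T$ regret give error $\sO(T^{-1/2})$ \citep{angelopoulos2024,ding2025}.
\citet{podkopaev2024} and \citet{zhang2024} remove the stepsize by using parameter-free learners.

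Our starting point is the main theorem of \citet[Theorem~3.1]{liu2026a}.
It states that if the linearized regret against each $u\in\R$ is at most $F_T(u)$, then $\theta_T:=\sum_{t\le T}(\bone\{S_t>b_t\}-\alpha)$ satisfies
\begin{equation}\label{eq:source}
F_T^\star(\theta_T)\le(1-\alpha)\sum_{t=1}^TS_t,
\end{equation}
where $F_T^\star$ is the Fenchel conjugate.
For their universal-portfolio algorithm UP-OCP and scores $S_t\le Dt^q$, their Theorem~4.4 gives
\begin{equation}\label{eq:source-up}
\MisCov_T\le(1+o(1))\,\sigma\sqrt{\frac{(2q+3)\ln T}{T}},\qquad \sigma^2:=\alpha(1-\alpha).
\end{equation}
This approach has since been extended to groups \citep{bharti2026} and to several levels at once \citep{liu2026b}, with no improvement of \eqref{eq:source-up} for a single level.
\citet{lee2026} relate the control of average gradients to approachability, and obtain smaller errors when the gradients are predictable. Near the quantile of noisy scores, pinball gradients are not.

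Another line of work prescribes the coverage guarantee and studies its cost on i.i.d.\ data.
The cost is measured by training-conditional coverage in \citet{gui2026} and \citet{liang2026}, and by set size in \citet{mliu2026}.
These methods meet the prescribed guarantee on every stream, but they may output the whole outcome space. An infinite radius has infinite pinball loss, so they have no worst-case regret bound.

\medskip\noindent\textbf{Contributions.}
We address two questions.

\emph{Can a linearized regret bound yield better coverage than \eqref{eq:source} certifies?}

With a worst-case $F_T$, inequality \eqref{eq:source} never certifies an error below order $T^{-1/2}$ (Remark~\ref{rem:limit}).
In Section~\ref{sec:reduction}, we give a black-box wrapper that passes this barrier.
It turns any algorithm with linearized regret $F_T$ into one with regret $F_T+4$. The coverage error is then governed by how much of the regret bound the base algorithm leaves unspent.

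\emph{What is the best coverage compatible with the regret of UP-OCP?}

\citet{liu2026a} ask for an algorithm that is optimal in both regret and coverage, and prove upper bounds only.
In Section~\ref{sec:up} we construct one algorithm, R-UP-OCP, that keeps the regret bound of UP-OCP up to an additive $4$ and attains all the rates in Table~\ref{tab:rates}.
Section~\ref{sec:lower} gives the lower bounds.
In the worst case we gain a constant factor, and show that nothing more can be gained. In the other rows the gain is polynomial in $T$.

\begin{table}[ht]
\centering\small
\caption{Coverage error under the regret guarantee of UP-OCP. The first row gives leading terms and the others give orders.}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
Scores & UP-OCP bound & R-UP-OCP & Lower bound\\
\midrule
Arbitrary, $S_t\le Dt^q$ & $\sigma\sqrt{\frac{(2q+3)\ln T}{T}}$ & $\sigma\sqrt{\frac{(2q+1)\ln T}{T}}$ & $\sigma\sqrt{\frac{(2q+1)\ln T}{T}}$\\[4pt]
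Regular i.i.d.\ (Assumption~\ref{ass:regular}) & $\sqrt{\ln T/T}$ & $T^{-3/4}\ln^{7/4}T$ & $T^{-3/4}\ln^{-1/4}T$\\[2pt]
Beatable, bounded (Assumption~\ref{ass:beat}) & $\sqrt{\ln T/T}$ & $1/T$ & $1/T$\\[2pt]
Beatable, growing (Assumption~\ref{ass:beat}) & $\sqrt{\ln T/T}$ & $(\ln T)/T$ & $1/T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Problem Setup}
\label{sec:setup}

\noindent\textbf{Notation.}
We write $w^+=\max\{w,0\}$ and $\bar S_t=\max\{1,S_1,\dots,S_t\}$, with $\bar S_0=1$.
The level $\alpha$ is fixed in all asymptotic statements.
The scores have \emph{polynomial growth} if $0\le S_t\le Dt^q$ for all $t$, where $D>0$ and $q\ge0$. Our algorithms know none of $D$, $q$ and $T$.

\medskip\noindent\textbf{Problem Setup.}
Let $c_t(b):=\bone\{S_t>b\}-\alpha$, and note that $\sigma^2\le|c_t(b)|\le1$.
The pinball loss is
\[
\ell_t(b):=c_t(b)(S_t-b)=\max\{(1-\alpha)(S_t-b),\ \alpha(b-S_t)\}.
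\]
It is nonnegative, convex and $1$-Lipschitz, and $-c_t(b)$ is a subgradient at $b$.
For a sequence of radii $a=(a_t)$, put $L_T(a):=\sum_{t\le T}\ell_t(a_t)$. We identify numbers with constant sequences, and put $L_T^\star:=\min_{u\in\R}L_T(u)$.
The regret and the linearized regret of $a$ are
\[
\Regret^a_T(u):=L_T(a)-L_T(u),\qquad
\LinRegret^a_T(u):=\sum_{t=1}^Tc_t(a_t)(u-a_t).
\]
The error made by linearizing $\ell_t$ at $b$ and evaluating at $u$ is
\begin{equation}\label{eq:delta}
\Delta_t(u,b):=\ell_t(u)-\ell_t(b)-c_t(b)(b-u)
=\begin{cases}(u-S_t)^+,&S_t>b,\\ (S_t-u)^+,&S_t\le b.\end{cases}
\end{equation}
Indeed, both sides equal $(c_t(u)-c_t(b))(S_t-u)$.
Thus $\Delta_t(u,b)\ge0$, and it equals $|S_t-u|$ when $S_t$ lies strictly between $u$ and $b$.

\section{Coverage Guarantees from Unspent Regret}
\label{sec:reduction}

This section contains our main reduction.
Let a base algorithm predict $a_t$, using its own feedback. Define its \emph{linearization gap} by
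\begin{equation}\label{eq:gap}
G_t:=\min_{u\in\R}\left[\LinRegret^a_t(u)-\Regret^a_t(u)\right]=\min_{u\in\R}\sum_{s=1}^t\Delta_s(u,a_s).
\end{equation}
By \eqref{eq:delta}, the minimum is attained in $[0,\bar S_t]$, and $G_t$ is nonnegative and nondecreasing in $t$.
This monotonicity is what makes the gap useful. A lead over the best fixed radius can be lost later, whereas the gap, once earned, can be spent safely.

The gap also has a simple form. If the base missed $N$ of the first $t$ scores, the last sum in \eqref{eq:gap} equals $Nu+\sum_{s\le t}(S_s-u)^+$ minus the sum of the missed scores. Minimizing over $u$ gives
\[
G_t=(\text{sum of the $N$ largest scores})-(\text{sum of the $N$ missed scores}).
\]

We state the reduction for a slightly more general input, which Section~\ref{sec:up} will need.

\begin{definition}[Center and Reserve]\label{def:reserve}
Let $m_t\in\R$ be known before round $t$, and let $0\le E_1\le E_2\le\cdots$, with $E_t$ known after round $t$.
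We call $m$ a \emph{center} with \emph{reserve} $E$ for the base $a$ if
\[
\Regret^m_t(u)+E_t\le\LinRegret^a_t(u)+1\qquad\text{for all }t\ge1,\ u\in\R.
\]
By \eqref{eq:gap}, the choice $m=a$, $E=G$ is valid for every base algorithm.
\end{definition}

Algorithm~\ref{alg:wrapper} adds two corrections to the center. They are built from
\[
\phi_\eta(y):=2\sinh(\eta/2)\sinh(\eta y),\qquad
\psi(\eta):=\sigma^2(e^\eta-1-\eta),\qquad
\mathrm d\mu(\eta):=\frac{\mathrm d\eta}{\eta\ln^2(e/\eta)},
\]
where $\mu$ is a probability measure on $(0,1]$.
The first correction, $x_t$, is a mixture of bets whose stakes decay with time. It costs at most $1$ in total.
The second, $z_t$, does not decay, and each round we record an upper bound $p_t$ on its net cost.
The rate $2^{-j}$ is entitled to a fraction $1/(j(j+1))$ of the reserve, and it is halved when that share runs out.

\begin{algorithm}[t]
\caption{Reserve Wrapper}
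\label{alg:wrapper}
\begin{algorithmic}
\STATE {\bfseries Input:} Level $\alpha\in(0,1)$; a center $(m_t)$ with reserve $(E_t)$, revealed online
\STATE {\bfseries Initialize:} $\theta_0\leftarrow0$, stage $j\leftarrow1$, spending $P\leftarrow0$
\FOR{$t=1,2,\dots$}
\STATE $\eta_t\leftarrow2^{-j}$;\quad $y_t\leftarrow\theta_{t-1}+\frac12-\alpha$
\STATE $x_t\leftarrow\int_0^1e^{-t\psi(\eta)}\phi_\eta(y_t)\,\mathrm d\mu(\eta)$;\quad $z_t\leftarrow\phi_{\eta_t}(y_t)$
\STATE Output the radius $b_t\leftarrow m_t+x_t+z_t$, then observe $S_t$ and $E_t$
\STATE $c_t\leftarrow\bone\{S_t>b_t\}-\alpha$;\quad $\theta_t\leftarrow\theta_{t-1}+c_t$
\STATE $p_t\leftarrow4\eta_t(c_tz_t)^++\eta_t^2-\Delta_t(m_t,b_t)$;\quad $P\leftarrow P+p_t$
\IF{$P>(1+E_t)/(j(j+1))$}
\STATE $j\leftarrow j+1$;\quad $P\leftarrow0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The guarantee depends on the largest residual and on the ratio of loss to reserve:
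\[
M_T:=\max\Big\{1,\ \max_{t\le T}|S_t-m_t|\Big\},\qquad
\rho_T:=\max_{t\le T}\frac{t+L_t(m)}{1+E_t}.
\]
Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $a$ be any base algorithm, and run Algorithm~\ref{alg:wrapper} with any center and reserve for $a$.
For every score sequence and every $T\ge1$,
\begin{align}
\Regret^b_T(u)&\le\LinRegret^a_T(u)+4\qquad\text{for all }u\in\R,\label{eq:main-regret}\\
T\cdot\MisCov_T&\le\frac12+\min\left\{\sigma\sqrt{2T\Lambda_T}+\Lambda_T,\ \ R_T\ln(3M_TR_T)\right\}.\label{eq:main-cov}
\end{align}
Here $\Lambda_T:=\lambda+3\ln\lambda+11$ with $\lambda:=\ln(eM_T\sqrt T)$, and $R_T$ is the least $2^j$ with $j\ge1$ and $2^j\ge4j(j+1)\rho_T$.
In particular, $R_T=\sO((1+\rho_T)\ln^2(2+\rho_T))$.
\end{theorem}

\begin{remark}[Limits of the conjugate bound]\label{rem:limit}
Suppose that $F_T$ is a fixed function that bounds the linearized regret on all subgradient sequences in $\{\alpha-1,\alpha\}^T$.
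Whenever $\sum_tS_t>0$, inequality \eqref{eq:source} has a real solution of modulus at least $(1-o(1))\frac\sigma3\sqrt{2T/\pi}$; see Appendix~\ref{app:limit}.
So no such $F_T$ certifies an error $o(T^{-1/2})$. The second term in \eqref{eq:main-cov} can certify $\sO(1/T)$.
\end{remark}

\begin{remark}[Origin of the ingredients]
Adding a steep function of the cumulative error to a forecast is the template of conformal PID control, and Lemma~\ref{lem:barrier} is its saturation argument \citep{angelopoulos2023}.
Exponential functions of this error were used by \citet{feldman2023}.
Hyperbolic cosine potentials and sums of parameter-free iterates are standard \citep{mcmahan2013,cutkosky2019}, and priors such as $\mu$ go back to \citet{robbins1970}.
Our contribution is to pay for the correction out of the gap, and to let the data set its strength.
\end{remark}

\noindent\textbf{Warm-up: Wrapping OSD.}
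Take $a_1=0$ and $a_{t+1}=a_t+c_t(a_t)/\sqrt t$, with $m=a$ and $E=G$.
On its own, this base eventually misses every score of the sequence $S_t=t$.
Its iterates lie in $[-1,\bar S_t+1]$, so after wrapping, the first term in \eqref{eq:main-cov} gives error $\sO(\sqrt{\ln T/T})$ under any polynomial growth.
Next, suppose that the scores are bounded and that the base follows changes in their scale, so that it misses some small scores and covers some large ones.
If $k$ missed scores are at most $v$ and $k$ covered scores are at least $v+\delta$, then $G_t\ge k\delta$.
If this holds for all large $t$, with $k$ proportional to $t$ and $\delta>0$ fixed, then $\rho_T$ is bounded and the error is $\sO(1/T)$.

\section{An Adaptive Universal-Portfolio Strategy}
\label{sec:up}

From now on the base is UP-OCP \citep[Algorithm~1]{liu2026a}. Starting from $W_0=1$ and $\theta^a_0=0$, it can be written as
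\begin{equation}\label{eq:upocp}
a_t=W_{t-1}\frac{\theta^a_{t-1}+\frac12-\alpha}{\sigma^2t},\qquad
\theta^a_t=\theta^a_{t-1}+c_t(a_t),\qquad
W_t=W_{t-1}+c_t(a_t)a_t.
\end{equation}
The wealth $W_t$ stays positive, and
\begin{equation}\label{eq:uplin}
\LinRegret^a_t(u)=u\theta^a_t-W_t+1.
\end{equation}

We also accept a \emph{hint} $h_t\in\R$ before each round, such as a quantile forecast from a seasonal or volatility model.
The hint may be arbitrarily bad, and one can take $h_t=0$ if none is available.
We bet on the hint against UP-OCP, in the manner of \citet{evendar2008} and \citet{sani2014}, and move all winnings above a cap into the reserve.

\begin{definition}[R-UP-OCP]\label{def:rup}
Let $\tilde h_t$ be the projection of $h_t$ onto $[0,\bar S_{t-1}]$. Put
\[
V_t:=2\Big(1+\sum_{s\le t}(\tilde h_s-a_s)^2\Big)^{1/2},\qquad d_t:=\ell_t(a_t)-\ell_t(\tilde h_t).
\]
Starting from $A_0=0$, define the stake $B_t$, the payout $e_t$ and the account $A_t$ by
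\[
B_t:=\min\Big\{A_{t-1}+\tfrac1{t(t+1)},\,V_t\Big\},\qquad
e_t:=A_{t-1}+\tfrac1{t(t+1)}-B_t,\qquad
A_t:=B_t\Big(1+\frac{d_t}{V_t}\Big).
\]
R-UP-OCP is Algorithm~\ref{alg:wrapper} with $m_t:=a_t+\frac{B_t}{V_t}(\tilde h_t-a_t)$ and $E_t:=G_t+\sum_{s\le t}e_s$.
\end{definition}

\subsection{Coverage Guarantee for R-UP-OCP}

We single out two kinds of data. In the first, a fixed radius is the right answer. In the second, it is not.

\begin{assumption}[Regular fixed quantile]\label{ass:regular}
The scores lie in $[0,D]$ and are adapted to a filtration $(\sF_t)$, and $h_t$ is $\sF_{t-1}$-measurable.
There are constants $b^\star>2\delta>0$ and $\kappa>0$ such that, given $\sF_{t-1}$, the score $S_t$ exceeds $b^\star$ with probability $\alpha$ and has a density between $\kappa$ and $1/\kappa$ on $[b^\star-2\delta,b^\star+2\delta]$.
\end{assumption}

This includes bounded i.i.d.\ scores whose density is continuous and positive near the $(1-\alpha)$-quantile.

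\begin{assumption}[Beatable fixed radius]\label{ass:beat}
We have $\bar S_t\sqrt t\ln t=o(L_t^\star)$, and there are $\gamma>0$ and a sequence $v$ with
\[
L_t^\star-L_t(v)\ge\gamma\,(t+L_t^\star)\qquad\text{for all large }t.
\]
Either $v=h$, or $v$ is any sequence, unknown to the algorithm, whose path length $\Gamma_t:=|v_t|+\sum_{s<t}|v_{s+1}-v_s|$ satisfies $\Gamma_t\sqrt{t\ln t}=o(L_t^\star)$.
\end{assumption}

This condition is deterministic. For bounded scores, it says that $\liminf_t(L_t^\star-L_t(v))/t>0$, either for the hint or for some sequence of path length $o(\sqrt{t/\ln t})$.
The next theorem is proved in Appendix~\ref{app:up}.

\begin{theorem}[Regret and coverage of R-UP-OCP]\label{thm:up}
For all scores and hints, all $T$ and all $u\in\R$, the regret of R-UP-OCP against $u$ is at most the linearized regret of UP-OCP plus $4$.
In particular, its regret against $0$ is at most $5$.
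Suppose also that $S_t\le Dt^q$ for all $t$.
\begin{enumerate}
\item[(a)] Uniformly over such scores and over all hints,
\[
\MisCov_T\le(1+o(1))\,\sigma\sqrt{\frac{(2q+1)\ln T}{T}}.
\]
\item[(b)] Under Assumption~\ref{ass:regular}, almost surely $\MisCov_T=\sO(T^{-3/4}\ln^{7/4}T)$.
\item[(c)] Under Assumption~\ref{ass:beat}, $\MisCov_T=\sO(\ln(2\bar S_T)/T)$.
\end{enumerate}
The constants in (b) and (c) may depend on the realized sequence.
\end{theorem}

\noindent\textbf{Comparison with UP-OCP.}
For bounded scores, part (a) improves the bound \eqref{eq:source-up} by a factor $\sqrt3$.
The rates in (b) and (c) cannot be reached by a sharper analysis of UP-OCP, because that algorithm must undercover in order to sustain a positive radius.
Precisely, fix $\beta>0$. Lemma~\ref{lem:up} shows that the error of UP-OCP is at least $\frac\sigma2\sqrt{\ln T/T}$ at every large $T$ with $a_{T+1}\ge\beta$.

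\subsection{Two Examples of Beatable Sequences}

\noindent\textbf{Polynomial Trends.}
Let $S_t=t^q\xi_t$ with $q>0$. Here the $\xi_t\ge0$ are bounded and i.i.d., and their expected pinball loss $r(\cdot)$ has a unique minimizer $\beta>0$.
Take $v_t=\beta t^q$, so that $\Gamma_t=\sO(t^q)$. By the strong law and the Lipschitz property of the loss, almost surely
\[
\frac{L_t(v)}{t^{q+1}}\to\int_0^1x^qr(\beta)\,\mathrm dx,\qquad
\frac{L^\star_t}{t^{q+1}}\to\min_{w\ge0}\int_0^1x^qr(w/x^q)\,\mathrm dx.
\]
The second limit is strictly larger, since $w/x^q=\beta$ for at most one $x$.
Hence the error is $\sO(\ln T/T)$, with no hint needed.

\medskip\noindent\textbf{Predictable Dependence.}
Let the scores be bounded, stationary and ergodic. Let $h_t$ be a fixed function of the last $k$ scores, with smaller expected pinball loss than every constant.
The ergodic theorem gives Assumption~\ref{ass:beat} with $v=h$, so the error is almost surely $\sO(1/T)$.

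\section{Lower Bounds}
\label{sec:lower}

Parameter-free algorithms such as UP-OCP have bounded regret against the origin.
This property alone forces the constant in Theorem~\ref{thm:up}(a), even if it is required only of the ordinary regret and only in expectation.
Both theorems below are proved in Appendix~\ref{app:lower}.

\begin{theorem}[The worst-case constant]\label{thm:lower}
Fix $D>0$, $q\ge0$, $C_0\ge0$ and $\varepsilon>0$. The following holds for all large $T$.
Consider a randomized algorithm, which may know $D$, $q$ and $T$, with $\E[\Regret_T(0)]\le C_0$ on every deterministic sequence satisfying $0\le S_t\le Dt^q$.
Then, on one such sequence,
\[
\E[\MisCov_T]\ge(1-\varepsilon)\,\sigma\sqrt{\frac{(2q+1)\ln T}{T}}.
\]
\end{theorem}

The next result shows that the exponent in Theorem~\ref{thm:up}(b) is optimal.
It is the pinball-loss form of the trade-off found by \citet{gui2026} and \citet{liang2026}. We include a proof because their formulations assume a coverage guarantee on all streams.

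\begin{theorem}[The i.i.d.\ exponent]\label{thm:lower-iid}
Let the scores be bounded and i.i.d.\ with a bounded density, and let $b^\star$ be a $(1-\alpha)$-quantile.
For any randomized algorithm with $\E[\Regret_T(b^\star)]=\sO(\sqrt{T\ln T})$, the event $\{\MisCov_T=o(T^{-3/4}\ln^{-1/4}T)\}$ has probability zero.
\end{theorem}

Finally, $|\theta_T-\theta_{T-1}|\ge\sigma^2$ for every algorithm, so the error is never $o(1/T)$.
Thus Theorem~\ref{thm:up}(c) has the optimal order for bounded scores.

\section{Discussion}

The gap between linearized and ordinary regret can be exchanged for coverage.
This gives an algorithm with the optimal worst-case constant, and with polynomially faster rates on two broad classes of data.

There are limitations. The wrapper reads the values of the scores, whereas UP-OCP needs only the coverage indicators. The bound it inherits is on the ordinary regret, not on the linearized regret. We have not evaluated it empirically.
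A factor $\ln^2T$ remains open for i.i.d.\ scores, and a factor $\ln T$ for growing beatable scores.
It would also be interesting to spend the gap across several groups or levels.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout, $c_t=c_t(b_t)$, so that $T\cdot\MisCov_T=|\theta_T|$. We use three elementary facts.
First, $\theta_t=y_t+\frac12$ after a miss and $\theta_t=y_t-\frac12$ after a cover.
Second, $x_t$ and $z_t$ both have the sign of $y_t$.
Third,
\begin{equation}\label{eq:phi}
\phi_\eta(y)=\cosh(\eta(y+\tfrac12))-\cosh(\eta(y-\tfrac12)),\qquad|\phi_\eta(y)|\ge\eta\sinh(\eta|y|).
\end{equation}

\begin{lemma}[One step]\label{lem:step}
For all $\eta>0$ and $t\ge1$,
\[
\cosh(\eta\theta_t)\le(1+\psi(\eta))\cosh(\eta\theta_{t-1})+c_t\phi_\eta(y_t).
\]
\end{lemma}
\begin{proof}
Let $X$ equal $1-\alpha$ with probability $\alpha$, and $-\alpha$ otherwise.
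By \eqref{eq:phi}, for both values of $c_t$,
\[
\cosh(\eta\theta_t)-c_t\phi_\eta(y_t)
=\alpha\cosh(\eta(y_t+\tfrac12))+(1-\alpha)\cosh(\eta(y_t-\tfrac12))
=\E\cosh(\eta(\theta_{t-1}+X)).
\]
We have $\E X=0$ and $\E|X|^k\le\sigma^2$ for $k\ge2$. The exponential series then gives $\E e^{\pm\eta X}\le1+\psi(\eta)$, and the claim follows.
\end{proof}

\subsection{The regret bound}

By \eqref{eq:delta},
\begin{equation}\label{eq:decomp}
L_T(b)-L_T(m)=-\sum_{t=1}^Tc_tx_t-\sum_{t=1}^T\big(c_tz_t+\Delta_t(m_t,b_t)\big).
\end{equation}

\noindent\textbf{The first correction.}
Let $\Phi_t:=\int e^{-t\psi(\eta)}\cosh(\eta\theta_t)\,\mathrm d\mu(\eta)$.
Lemma~\ref{lem:step} and $1+\psi\le e^\psi$ give $\Phi_t\le\Phi_{t-1}+c_tx_t$.
Since $\Phi_0=1$ and $\Phi_T\ge0$, we get $-\sum_tc_tx_t\le1$.

\medskip\noindent\textbf{The second correction.}
Let $\Psi_\eta(\theta):=(\cosh(\eta\theta)-1)/(1-\eta)$. It is nonnegative, and nondecreasing in $|\theta|$ and in $\eta\in(0,\frac12]$.
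Write $\eta=\eta_t$.
We have $\cosh(\eta\theta_{t-1})\le e^{\eta/2}\cosh(\eta y_t)$, and $e^{\eta/2}(e^\eta-1-\eta)\le\eta^2$ for $\eta\le\frac12$.
Using $\cosh\le1+|\sinh|$, then \eqref{eq:phi}, and then $\sigma^2\le\min\{\frac14,|c_t|\}$, we find
\[
\psi(\eta)\cosh(\eta\theta_{t-1})\le\sigma^2\eta^2\cosh(\eta y_t)\le\sigma^2\eta^2+\sigma^2\eta|z_t|\le\eta^2/4+\eta|c_tz_t|.
\]
Insert this in Lemma~\ref{lem:step}, use $|w|=2w^+-w$, and divide by $1-\eta\ge\frac12$:
\begin{equation}\label{eq:ordinary}
\Psi_{\eta_t}(\theta_t)-\Psi_{\eta_t}(\theta_{t-1})\le c_tz_t+4\eta_t(c_tz_t)^++\eta_t^2=c_tz_t+\Delta_t(m_t,b_t)+p_t.
\end{equation}

Call round $t$ a \emph{switch} if $\eta_{t+1}=\eta_t/2$.
At a switch, $p_t$ may exceed what is left of the stage's share, so we need a bound that does not involve it:
\begin{equation}\label{eq:switch}
\Psi_{\eta_{t+1}}(\theta_t)-\Psi_{\eta_t}(\theta_{t-1})\le c_tz_t+2\eta_t^2.
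\end{equation}
If $c_tz_t\le0$, this follows from \eqref{eq:ordinary} and monotonicity in $\eta$.
If $c_tz_t>0$, note that $\eta_{t+1}|\theta_t|\le\eta_t\max\{|\theta_{t-1}|,1\}$. So the left side is at most $\Psi_{\eta_t}(1)\le2\eta_t^2$.

Consider the rounds up to $T$ in stage $j$ that are not switches.
The test in Algorithm~\ref{alg:wrapper} did not fire at the last of them, and $E$ is nondecreasing. Hence their values $p_t$ sum to at most $(1+E_T)/(j(j+1))$.
Now sum \eqref{eq:switch} over the switches and \eqref{eq:ordinary} over the other rounds. Since $\theta_0=0$ and $\Delta_t\ge0$,
\[
0\le\Psi_{\eta_{T+1}}(\theta_T)\le\sum_{t=1}^T\big(c_tz_t+\Delta_t(m_t,b_t)\big)+(1+E_T)+2\sum_{j\ge1}4^{-j}.
\]
With \eqref{eq:decomp}, this gives $L_T(b)\le L_T(m)+E_T+3$. Definition~\ref{def:reserve} then yields \eqref{eq:main-regret}.

\subsection{The coverage bound}

\begin{lemma}[Barrier]\label{lem:barrier}
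Let $K\ge\frac12$. Suppose that $\max\{|x_t|,|z_t|\}>M_T$ for every $t\le T$ with $|y_t|\ge K$. Then $|\theta_T|\le K+\frac12$.
\end{lemma}
\begin{proof}
If $|y_t|<K$, then $|\theta_t|<K+\frac12$.
If $y_t\ge K$, then $b_t>m_t+M_T\ge S_t$. The round is covered, so $0\le\theta_t<\theta_{t-1}$.
If $y_t\le-K$, then $b_t<S_t$, so $\theta_{t-1}<\theta_t\le0$.
The claim follows by induction.
\end{proof}

\noindent\textbf{The first term.}
Write $\Lambda=\Lambda_T$ and $\omega=\sigma\sqrt{T/(2\Lambda)}$. Put
\[
K=\sigma\sqrt{2T\Lambda}+\Lambda=(2\omega+1)\Lambda,\qquad\bar\eta=\frac1{1+\omega}.
\]
From $\psi(\eta)\le\sigma^2\eta^2/(2(1-\eta))$ we get $T\psi(\bar\eta)\le\Lambda\omega/(1+\omega)$. Hence $\bar\eta K-T\psi(\bar\eta)\ge\Lambda$, and in particular $\bar\eta K\ge2$.

Let $t\le T$ and $|y_t|\ge K$. Restrict the integral defining $x_t$ to $[\bar\eta-1/K,\bar\eta]$.
On this interval $\eta K\ge1$, so $\sinh(\eta K)\ge e^{\eta K-1}\ge e^{\bar\eta K-2}$ and $\ln(e/\eta)\le\ln(eK)$. By \eqref{eq:phi},
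\[
|x_t|\ge\frac{e^{\bar\eta K-T\psi(\bar\eta)-2}}{K\ln^2(eK)}\ge\frac{e^{\Lambda-2}}{K\ln^2(eK)}.
\]
The last numerator equals $e^{10}\lambda^3M_T\sqrt T$.
For the denominator, $K\le\frac32\Lambda\sqrt T$, so $\ln(eK)\le\lambda+\ln(\frac32\Lambda)\le2\Lambda$. Also $\Lambda\le12\lambda$.
The denominator is therefore at most $6\cdot12^3\lambda^3\sqrt T<e^{10}\lambda^3\sqrt T$.
So $|x_t|>M_T$, and Lemma~\ref{lem:barrier} applies.

\medskip\noindent\textbf{The second term.}
Take $K=\eta_T^{-1}\ln(3M_T/\eta_T)$. If $t\le T$ and $|y_t|\ge K$, then $|z_t|\ge\eta_T\sinh(\eta_TK)>M_T$. Thus
\begin{equation}\label{eq:eta-bound}
|\theta_T|\le\tfrac12+\eta_T^{-1}\ln(3M_T/\eta_T),
\end{equation}
and it remains to show that $\eta_T\ge1/R_T$. We claim that
\begin{equation}\label{eq:win}
(c_tz_t)^+\le\ell_t(m_t).
\end{equation}
If $c_t$ and $z_t$ are both positive, then $S_t>b_t\ge m_t+z_t$, so $c_tz_t\le(1-\alpha)(S_t-m_t)$.
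If both are negative, then $S_t\le b_t\le m_t+z_t$, so $c_tz_t\le\alpha(m_t-S_t)$. In all other cases the left side is zero.

By \eqref{eq:win}, at any time $t\le T$ in stage $j$,
\[
P\le4\cdot2^{-j}(t+L_t(m))\le4\cdot2^{-j}\rho_T(1+E_t).
\]
When $2^j=R_T$, this is at most $(1+E_t)/(j(j+1))$. So the algorithm does not pass that stage by time $T$, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:up}}
\label{app:up}

\subsection{Properties of UP-OCP and of the center}

Under polynomial growth, the bound \eqref{eq:source-up} for UP-OCP gives
\begin{equation}\label{eq:up-theta}
|\theta^a_t|=\sO(\sqrt{t\ln t}).
\end{equation}

\begin{lemma}\label{lem:up}
There is a constant $C_\alpha$ such that, for all scores and all $t\ge1$,
\[
\theta^a_t\ge-\tfrac12,\qquad|a_t|\le C_\alpha\bar S_{t-1},\qquad W_t\le C_\alpha\bar S_t\sqrt t.
\]
Under polynomial growth, for each fixed $\beta>0$, all large $t$ with $a_{t+1}\ge\beta$ satisfy $\theta^a_t\ge\frac\sigma2\sqrt{t\ln t}$.
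\end{lemma}
\begin{proof}
Let $N_t=\alpha t+\theta_t^a$ be the number of misses, and let $w_t=(N_{t-1}+\frac12)/t\in(0,1)$.
By \eqref{eq:upocp}, the wealth is multiplied by $w_t/\alpha$ after a miss and by $(1-w_t)/(1-\alpha)$ after a cover.
Hence $W_t$ is the mean of $(w/\alpha)^{N_t}((1-w)/(1-\alpha))^{t-N_t}$ over $w\sim\mathrm{Beta}(\frac12,\frac12)$.
Bounding the mean by the maximum, and the Bernoulli relative entropy by the $\chi^2$ divergence, gives
\begin{equation}\label{eq:wealth}
W_t\le\exp\big(t\KL(N_t/t\,\|\,\alpha)\big)\le\exp\big((\theta^a_t)^2/(\sigma^2t)\big).
\end{equation}

Put $y^a_t=\theta^a_{t-1}+\frac12-\alpha$.
If $y_t^a\ge0$, then $\theta^a_t\ge-\frac12$. If $y^a_t<0$, then $a_t<0\le S_t$, so $\theta^a_t>\theta^a_{t-1}$. This proves the first bound by induction.

For the second bound, note that $|a_1|\le1/\sigma^2$.
If $y^a_{t+1}\le2$, then $|\theta_t^a|\le\frac52$, and \eqref{eq:wealth} bounds $|a_{t+1}|$ by a constant depending only on $\alpha$.
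Otherwise $y_t^a>1$, and both $a_t$ and $a_{t+1}$ are positive.
A cover decreases $W$ and $y^a$, so $a_{t+1}<a_t$.
A miss gives $W_t\le W_{t-1}/\alpha$ and $y^a_{t+1}\le2y^a_t$, so $a_{t+1}\le2a_t/\alpha<2S_t/\alpha$.
Induction gives the bound.

If $\theta^a_t\le2\sqrt t$, then $W_t\le e^{4/\sigma^2}$ by \eqref{eq:wealth}.
Otherwise $y^a_{t+1}\ge\sqrt t$, and the third bound follows from $W_t=\sigma^2(t+1)a_{t+1}/y^a_{t+1}$.

Finally, if $a_{t+1}\ge\beta$, the same identity and \eqref{eq:up-theta} give $W_t\ge t^{1/4}$ for large $t$. Now apply \eqref{eq:wealth} and $\theta^a_t\ge-\frac12$.
\end{proof}

\begin{lemma}\label{lem:hint}
In Definition~\ref{def:rup}, $m_t$ lies between $a_t$ and $\tilde h_t$, and $e_t\ge0$. Moreover,
\[
L_t(a)-L_t(h)-\bar S_t-V_t\big(1+\ln(t(t+1)V_t)\big)\ \le\ \sum_{s=1}^te_s\ \le\ L_t(a)-L_t(m)+1.
\]
\end{lemma}
\begin{proof}
We have $|d_s|\le|\tilde h_s-a_s|\le V_s/2$. So $A_s\ge0$ and $\frac1{s(s+1)}\le B_s\le V_s$, which gives the first two claims.
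By convexity,
\[
\ell_s(m_s)\le\ell_s(a_s)-\frac{B_sd_s}{V_s}=\ell_s(a_s)+A_{s-1}-A_s+\frac1{s(s+1)}-e_s.
\]
Summing gives the upper bound.

For the lower bound, note that $A_s\le B_{s+1}+e_{s+1}$, and that $B_{s+1}=V_{s+1}\ge V_s$ whenever $e_{s+1}>0$.
Hence $\ln A_s\le\ln B_{s+1}+e_{s+1}/V_s$. Since $\ln(1+w)\ge w-w^2$ for $|w|\le\frac12$,
\[
d_s\le d_s^2/V_s+V_s(k_{s+1}-k_s)+e_{s+1},\qquad\text{where }k_s:=\ln(t(t+1)B_s).
\]
Sum this over $s<t$.
As $k_s\ge0$ for $s\le t$ and $V$ is nondecreasing, the middle terms add up to at most $V_tk_t\le V_t\ln(t(t+1)V_t)$.
With $V_0=2$, we have $d_s^2/V_s\le(V_s^2-V_{s-1}^2)/(4V_s)\le(V_s-V_{s-1})/2$, so the first terms add up to at most $V_t/2$.
Adding $d_t\le V_t/2$ gives
\[
L_t(a)-L_t(\tilde h)\le\sum_{s\le t}e_s+V_t\big(1+\ln(t(t+1)V_t)\big).
\]
Projecting the hint raises its loss in round $s$ by at most $(S_s-\bar S_{s-1})^+$. Thus $L_t(\tilde h)\le L_t(h)+\bar S_t$.
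\end{proof}

\subsection{The regret bound and parts (a) and (c)}

By \eqref{eq:gap} and the upper bound in Lemma~\ref{lem:hint}, $m$ is a center with reserve $E$.
The regret claims follow from \eqref{eq:main-regret} and \eqref{eq:uplin}.
The two lemmas also give $M_T\le(C_\alpha+1)\bar S_T$.
Hence $\Lambda_T\le(q+\frac12)\ln T+\sO(\ln\ln T)$, and the first term of \eqref{eq:main-cov} gives (a).

For (c), let $u\in[0,\bar S_t]$ attain the minimum in \eqref{eq:gap}. By \eqref{eq:uplin} and Lemma~\ref{lem:up},
\[
G_t=u\theta^a_t-W_t+1+L_t(u)-L_t(a)\ge L_t^\star-L_t(a)-\sO(\bar S_t\sqrt t).
\]
If $v=h$, then Lemma~\ref{lem:hint} and $V_t=\sO(\bar S_t\sqrt t)$ give $\sum_{s\le t}e_s\ge L_t(a)-L_t(v)-\sO(\bar S_t\sqrt t\ln t)$.
In the other case, convexity, summation by parts and \eqref{eq:up-theta} give
\[
L_t(a)-L_t(v)\le\sum_{s\le t}c_s(a_s)v_s-W_t+1\le\Gamma_t\max_{s\le t}|\theta^a_s|+1=o(L_t^\star).
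\]
In both cases, $E_t\ge L_t^\star-L_t(v)-o(L_t^\star)\ge\frac\gamma2(t+L_t^\star)$ for large $t$.

On the other hand, $L_t$ has a minimizer in $[0,\bar S_t]$. Applying \eqref{eq:uplin} there,
\[
L_t(m)\le L_t(a)+1\le L_t^\star+\bar S_t|\theta_t^a|+2=\sO(L_t^\star).
\]
Therefore $\rho_T$ and $R_T$ are bounded, and the second term of \eqref{eq:main-cov} gives (c).

\subsection{Part (b)}

The scores are now bounded, and hence so are $a_t$, $m_t$ and $M_T$. Write $\E_{t-1}$ for expectation given $\sF_{t-1}$.
We use repeatedly that a martingale with uniformly bounded increments is almost surely $o(\sqrt{t\ln t})$. This follows from the maximal Azuma--Hoeffding inequality at the times $2^k$ and the Borel--Cantelli lemma.
All asymptotic statements below hold almost surely, and $C_1,C_2,\dots$ are positive deterministic constants.

\medskip\noindent\textbf{Most radii are close to $b^\star$.}
Let $w$ be either $a$ or $m$.
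By \eqref{eq:uplin}, \eqref{eq:up-theta} and Lemma~\ref{lem:hint}, $\Regret^w_t(b^\star)\le\sO(\sqrt{t\ln t})$. Moreover,
\[
\E_{s-1}[\ell_s(w_s)-\ell_s(b^\star)]=\int_{b^\star}^{w_s}\big(\alpha-\Prob(S_s>x\mid\sF_{s-1})\big)\,\mathrm dx
\ge\frac{\kappa\delta^2}2\bone\{|w_s-b^\star|>\delta\}.
\]
It follows that
\begin{equation}\label{eq:bad}
\#\{s\le t:|w_s-b^\star|>\delta\}=\sO(\sqrt{t\ln t}).
\end{equation}

\noindent\textbf{The reserve is at least of order $\sqrt{t\ln t}$.}
For large $t$, \eqref{eq:bad} provides an $s\in[t/2,t]$ with $a_{s+1}\ge b^\star-\delta>0$.
By Lemma~\ref{lem:up} and \eqref{eq:uplin},
\[
\LinRegret^a_s(b^\star)\ge\tfrac12b^\star\sigma\sqrt{s\ln s}-\sO(\sqrt s).
\]
Let $n_r=\min\{|a_r-b^\star|,\delta\}$. The two density bounds and the boundedness of $a_r$ give
\[
\E_{r-1}[\Delta_r(b^\star,a_r)]\ge\kappa n_r^2/2,\qquad
\E_{r-1}[c_r(a_r)(b^\star-a_r)]\le C_1n_r^2.
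\]
So the convex function $f(u):=\sum_{r\le s}\Delta_r(u,a_r)$ satisfies, for large $t$,
\[
f(b^\star)\ge\frac\kappa{2C_1}\LinRegret^a_s(b^\star)-o(\sqrt{s\ln s})\ge C_2\sqrt{s\ln s}.
\]

We must pass from $f(b^\star)$ to $G_s=\min f$.
A subgradient of $f$ at $u$ is $\theta^a_s-\sum_{r\le s}c_r(u)$.
At $u=b^\star$ the sum is a martingale, so by \eqref{eq:up-theta} this subgradient eventually has modulus at most $C_3\sqrt{s\ln s}$.
Let $\zeta=\min\{\delta,C_2/(2C_3)\}$.
We have $\E_{r-1}c_r(b^\star+\zeta)\le-\kappa\zeta$ and $\E_{r-1}c_r(b^\star-\zeta)\ge\kappa\zeta$.
Hence, for large $s$, the subgradient is positive at $b^\star+\zeta$ and negative at $b^\star-\zeta$, so $f$ is minimized within $\zeta$ of $b^\star$.
Consequently, for all large $t$,
\begin{equation}\label{eq:reserve}
E_t\ge G_s\ge f(b^\star)-\zeta C_3\sqrt{s\ln s}\ge C_4\sqrt{t\ln t}.
\end{equation}

\noindent\textbf{A typical round costs $\sO(\eta_t^2)$.}
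Let $n=\min\{|z_t|,\delta\}$, which is $\sF_{t-1}$-measurable.
By \eqref{eq:win}, $(c_tz_t)^+\le\min\{|z_t|,\ell_t(m_t)\}\le C_5n$.

Suppose that $|m_t-b^\star|\le\delta$.
With conditional probability at least $\kappa n/2$, the score falls on the same side of $m_t$ as $b_t$, at a distance in $(n/2,n)$.
Since $|b_t-m_t|\ge|z_t|\ge n$, this event implies $\Delta_t(m_t,b_t)\ge n/2$. Thus
\[
\E_{t-1}e^{-\Delta_t(m_t,b_t)}\le1-\tfrac{\kappa n}2(1-e^{-n/2})\le e^{-C_6n^2},
\]
and so
\[
\ln\E_{t-1}e^{p_t}\le\eta_t^2+4C_5\eta_tn-C_6n^2\le(1+4C_5^2/C_6)\,\eta_t^2.
\]
In the remaining rounds we use $p_t\le(4C_5\delta+1)\eta_t$. Altogether,
\begin{equation}\label{eq:mgf}
\ln\E_{t-1}e^{p_t}\le C_7\big(\eta_t^2+\eta_t\bone\{|m_t-b^\star|>\delta\}\big).
\end{equation}

\noindent\textbf{The rate $\eta_T$ stays large.}
Fix $j$. Sum $p_t$ minus the right side of \eqref{eq:mgf} over the rounds of stage $j$ so far, and exponentiate.
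The stage is predictable, so this is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^j$ with probability at most $e^{-j}$.
By Borel--Cantelli, this happens for only finitely many $j$.

Suppose that a large stage $j$ ends at time $t$, so that $t\ge j$ is also large. The switching rule, \eqref{eq:reserve} and \eqref{eq:bad} give
\[
\frac{C_4\sqrt{t\ln t}}{j(j+1)}<P\le j+C_7\,4^{-j}t+\sO(2^{-j}\sqrt{t\ln t}).
\]
Since $2^j\le R_t$ and $\rho_t=\sO(t)$, we have $j=\sO(\ln t)$.
So, for large $j$, the first and last terms on the right add up to at most half of the left side.
It follows that
\[
4^j=\sO\big(j^2\sqrt{t/\ln t}\big)=\sO(t^{1/2}\ln^{3/2}t).
\]
Hence $1/\eta_T=\sO(T^{1/4}\ln^{3/4}T)$, and \eqref{eq:eta-bound} gives $|\theta_T|=\sO(T^{1/4}\ln^{7/4}T)$. \qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

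We draw random scores for which $0$ is an optimal radius, and covering a positive score is costly. We then select a realization with unusually many positive scores.

\medskip\noindent\textbf{The distribution.}
Fix $\delta\in(0,\min\{\varepsilon,1\})$, and let $n=\lfloor\delta T\rfloor$ and $k=\ln^2T$.
Put $D_t=D$ for $t\le n$ and $D_t=D(\delta T)^q$ for $t>n$, so that $D_t\le Dt^q$.
Draw independent scores with $\Prob(S_t=0)=1-\alpha$ and
\[
H_t(x):=\Prob(0<S_t\le x)=\alpha\,\frac{e^{kx/D_t}-1}{e^k-1},\qquad0\le x\le D_t.
\]
For $b\in[0,D_t]$, we have $\E[\ell_t(b)-\ell_t(0)]=\int_0^bH_t(x)\,\mathrm dx=\frac{D_t}kH_t(b)-\frac{\alpha b}{e^k-1}$. Therefore
\begin{equation}\label{eq:price}
\E[\ell_t(b)-\ell_t(0)]\ge\frac{D_t}k\,\Prob(0<S_t\le b)-\frac{D_t}{e^k-1}.
\end{equation}
This also holds for $b<0$, where the left side is positive, and for $b>D_t$, where only the left side continues to increase.

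\medskip\noindent\textbf{Few positive scores are covered.}
Let $J'$ and $J''$ count the rounds with $0<S_t\le b_t$ among $t\le n$ and among $n<t\le T$, each averaged over the algorithm's randomness.
They are functions of the scores, and $J'$ depends only on the first $n$ of them.
Since $b_t$ is independent of $S_t$, summing \eqref{eq:price} gives, for large $T$,
\[
\frac Dk\,\E J'+\frac{D(\delta T)^q}k\,\E J''\le C_0+1.
\]
By Markov's inequality, $\Prob(J'>\sqrt T)=o(1)$ and
\begin{equation}\label{eq:markov}
\Prob(J''>\sqrt T)=\sO(T^{-q-1/2}\ln^2T).
\end{equation}

\noindent\textbf{Selecting a sequence.}
Let $Z'$ and $Z''$ be the sums of $\bone\{S_t>0\}-\alpha$ over the same two ranges.
Chebyshev's inequality gives $\Prob(Z'<-\sqrt T)\le\frac14$. So, for large $T$, the event $\mathcal E':=\{J'\le\sqrt T,\ Z'\ge-\sqrt T\}$ has probability at least $\frac12$.

We use the following estimate \citep[Section~VII.6]{feller1968}: a centered $\mathrm{Binomial}(N,\alpha)$ variable exceeds $\sigma x\sqrt N$ with probability $(1+o(1))e^{-x^2/2}/(x\sqrt{2\pi})$, when $x\to\infty$ and $x=o(N^{1/6})$.
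It shows that the event
\[
\mathcal E'':=\Big\{Z''>\sigma\sqrt{(1-\delta)(2q+1)(T-n)\ln T}\Big\}
\]
has probability $T^{-(1-\delta)(q+1/2)+o(1)}$.
The two events are independent, so for large $T$ their intersection is more likely than the event in \eqref{eq:markov}.
Hence some score sequence lies in $\mathcal E'\cap\mathcal E''$ and has $J''\le\sqrt T$.
On this sequence, averaging over the algorithm's randomness,
\[
\E[\theta_T]\ge Z'+Z''-J'-J''\ge(1-\delta)\,\sigma\sqrt{(2q+1)T\ln T}-3\sqrt T.
\]
Since $\delta<\varepsilon$, the theorem follows. None of the thresholds on $T$ depends on the algorithm. \qed

\subsection{Proof of Theorem~\ref{thm:lower-iid}}

Let the density be at most $1/\kappa$, and let $\bar c_t$ be the mean of $c_t(b_t)$ given the past scores and the algorithm's randomness.
The derivative of the expected loss is $(1/\kappa)$-Lipschitz, vanishes at $b^\star$, and equals $-\bar c_t$ at $b_t$.
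So the excess expected loss of $b_t$ is at least $\kappa\bar c_t^2/2$.
Thus $\E\sum_{t\le T}\bar c_t^2=\sO(\sqrt{T\ln T})$, and by Cauchy--Schwarz $\E\sum_{t\le T}|\bar c_t|=\sO(T^{3/4}\ln^{1/4}T)$.

Fix $\varepsilon>0$ and put $K=\varepsilon(T/\ln T)^{1/4}$. Let $\nu$ be the smaller of $T$ and the first time at which $|\theta_t|>K$.
Taking expectations in $\theta_\nu^2=\sum_{t\le\nu}(2\theta_{t-1}c_t(b_t)+c_t(b_t)^2)$ gives
\[
\sigma^4\,\E\nu\le(K+1)^2+2K\,\E\sum_{t\le T}|\bar c_t|\le C\varepsilon T+o(T),
\]
with $C$ independent of $\varepsilon$.
Therefore $\Prob(\max_{t\le T}|\theta_t|\le K)\le\E\nu/T\le C\varepsilon/\sigma^4+o(1)$.
On the event in the theorem, $\max_{t\le T}|\theta_t|\le K$ for all large $T$.
By Fatou's lemma, that event has probability at most $C\varepsilon/\sigma^4$. Let $\varepsilon\to0$. \qed

\subsection{Proof of Remark~\ref{rem:limit}}
\label{app:limit}

We use an averaging argument in the style of \citet{cover1965}.
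Feed the algorithm the subgradients $-X_t$, where the $X_t$ are i.i.d.\ centered $\mathrm{Bernoulli}(\alpha)$ variables, and let $Z=\sum_{t\le T}X_t$.
The regret bound gives $F_T^\star(Z)\le\sum_tX_ta_t$, and the right side has mean zero.
Let $Q>0$ be the right side of \eqref{eq:source}. The closed convex function $f=F_T^\star-Q$ then has $\E f(Z)<0$.

Suppose that $\{f\le0\}\subset(-k,k)$. Then $f$ attains a minimum $-w<0$ in $(-k,k)$, and $f(\pm k)>0$.
By convexity, $f(z)\ge w(|z|-k)/(2k)$ for $|z|\ge k$. Hence $f(z)\ge w(|z|-3k)/(2k)$ for all $z$.
Taking expectations gives $k>\E|Z|/3$.
So $\{f\le0\}$ contains a point of modulus at least $\E|Z|/3=(1+o(1))\frac\sigma3\sqrt{2T/\pi}$. \qed

\end{document}
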